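# Regret minimizers as opponents: Imposable equilibria, stubbornness and slowness

Claude

*Autonomous unpublished manuscript*

**Abstract**

When two regret minimization algorithms play a matrix game repeatedly, their empirical play approaches the set of coarse correlated equilibria, and each point of this set is the limit for some pair of algorithms. We ask which limits *one* player can bring about, if it knows nothing about the other's algorithm except a regret bound $b(T)$ and must keep a regret bound itself. In every nondegenerate two-player game, for $b$ at least of order $\sqrt T\log T$, these limits are exactly the Nash equilibria. Each equilibrium, however unstable, can be imposed with swap regret $O(b(T)+\sqrt T)$. Conversely, we construct an algorithm with swap regret $O(\sqrt T\log T)$ whose play, against anybody, can converge only to a product distribution. In the last part, we examine whether the speed of learning decides who prevails. For a strict equilibrium it does not: an additive constant in the regret outweighs any difference in growth rates. For the mixed equilibrium of "chicken" it does: the regret needed is $b(T)$, up to an additive $O(\sqrt T)$.

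*Keywords:* Regret minimization; Repeated games; Nash equilibrium; Swap regret; Equilibrium selection

## 1. Introduction

A regret bound is a promise that holds against every adversary. It therefore also holds when the adversary is a second learner with costs of its own. If both players have sublinear regret, their empirical play approaches the set of coarse correlated equilibria. With sublinear swap regret, it approaches the correlated equilibria [8,13,14]. These sets are often large, and the players may disagree about which point is desirable.

Poland [17, Section 1.5] illustrates this with the game of chicken, where each player wants to defect while the other cooperates. His learner for reactive environments prevails against every opponent that gives in after a fixed number of defections, even a "stubborn" one for which this number is large. Yet it submits to a particular opponent that learns faster. He concludes that it is unclear which behaviour should count as good.

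We turn this observation into a question about regret bounds. Say that a learner *imposes* a distribution $\sigma$ on a bound $b$ if the empirical play converges to $\sigma$ against *every* opponent whose regret is guaranteed to be at most $b(T)$. Which distributions can a regret minimizer impose, and how much regret does it need?

### 1.1. Results of this work

Let $z_{1:T}/T$ be the empirical joint distribution of the decisions after $T$ rounds, and let $\Delta^O_T$ be the opponent's regret. We identify a Nash equilibrium with its product distribution. Regret bounds are nondecreasing and sublinear. Full definitions are in Sections 2.1 and 2.2.

**Theorem 1.** *Let $\sigma$ be a Nash equilibrium of a nondegenerate game. There is an algorithm which guarantees, against every opponent and at every time $T$,*

$$\|z_{1:T}-T\sigma\|\le C\big(\max\{\Delta^O_T,0\}+\sqrt T\big).\tag{1}$$

*Moreover, for every $b$, some learner with swap regret bound $C'(b(T)+\sqrt T)$ imposes $\sigma$ on $b$. The constants $C,C'$ depend only on the game.*

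The difficulty lies in mixed equilibria. There the opponent is indifferent between several decisions and has no reason to use them in the right proportions. The usual remedy for indifference is to tilt one's own strategy by some $\varepsilon$. This leads to terms $\varepsilon T+b(T)/\varepsilon$, hence to $T^{3/4}$ when $b(T)$ is of order $\sqrt T$. The opponent can also correlate its decisions with the tilts. We avoid both problems by letting the learner respond to the whole matrix of joint counts.

The second result shows that nothing else can be imposed.

**Theorem 2.** *There is an algorithm for the opponent which uses only its own cost vectors, has swap regret $O(\sqrt T\log T)$, and has the following property. Whatever the learner does, if $z_{1:T}/T$ converges, then the limit is a product distribution.*

**Corollary 3.** *Consider a nondegenerate game and a bound $b(T)\ge C\sqrt T\log(2T)$, with $C$ large enough. A distribution can be imposed on $b$ by a learner with a sublinear regret bound if and only if it is a Nash equilibrium. This remains true if regret is replaced by swap regret for either player or both.*

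By Theorem 1, being slower by a constant factor is enough to choose the equilibrium. The third result shows that this slowness is needed for some equilibria and not for others.

**Theorem 4.** (i) *Let $\sigma$ be a strict pure equilibrium of a game in which the learner has $m$ decisions. For every $b$ there is a constant $K$ such that a learner with regret bound $K+2\sqrt{T\log m}$ imposes $\sigma$ on $b$.*

(ii) *Let $\sigma$ be the mixed equilibrium of a symmetric game of chicken, and let $b(T)\ge2\sqrt T$. Some learner with regret bound $b(T)+5\sqrt T$ imposes $\sigma$ on $b$. No learner does so with a bound $a$ that satisfies $a(T)\le b(T)-5\sqrt T$ for all large $T$.*

### 1.2. Motivation

Correlated equilibria are usually regarded as the solution concept that belongs to regret minimization. Corollary 3 gives Nash equilibria a role in the same theory. Every correlated equilibrium is available when both algorithms are chosen for the purpose. Exactly the Nash equilibria remain when only one is.

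The results also give a strategic meaning to additive constants in regret bounds. In [17], such a constant arises because an expert is withheld until its introduction time. We borrow the word *stubborn* for a player with a large additive constant. By Theorem 4(i), a sufficiently stubborn learner with regret $O(\sqrt T)$ prevails in chicken against all opponents with a given bound, whether they are fast or slow. With the roles exchanged, every learner with a sublinear regret bound submits to some stubborn opponent with regret $O(\sqrt T)$.

### 1.3. Related work

Foster and Vohra [13], Monnot and Piliouras [16], and Brown, Schneider and Vodrahalli [7] realize prescribed correlated or coarse correlated equilibria as limits of learning. The result of [7] is the closest to ours: it covers every game and retains both regret guarantees. These constructions design both players, as does the local stabilization of mixed equilibria in [19]. In Theorem 1, one player is arbitrary.

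Deng, Schneider and Sivan [10] show how to obtain the Stackelberg value against an arbitrary regret minimizer, but their optimizer may have linear regret. Dinh et al. [11] let one regret minimizer guide another to equilibrium in zero-sum games. Zhang et al. [21] steer regret minimizers through a mediator who makes payments. All algorithms with sublinear swap regret offer the same asymptotic "menu" of outcomes [3]. Menus are convex hulls, so this does not conflict with Theorem 2, which concerns a single run. The effect of learning speed on who leads is studied for particular dynamics in [20,23].

Several of our tools are known. Lemma 8 follows the scheme that derives Blackwell's approachability [5] from online linear optimization [1], and its update resembles online inverse optimization [4]. Playing a stationary distribution is the standard way to control swap regret [6,14]. The Markov chain tree theorem was used to show the stability of such distributions in [9]. Keeping the joint counts of a symmetric game nearly symmetric, as we do in Section 4, is the idea of the copycat strategy of [12].

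### 1.4. Mixed and sampled play

We work mainly in the model where the players choose and observe mixed decisions. Our inequalities then hold for each individual sequence of play.

Theorems 1 and 2 carry over to sampled decisions, with the usual sampling error (Corollary 10 and Remark 14). For a version of (1) in expectation, it suffices that the opponent has small expected regret relative to each fixed decision. This weaker guarantee is the one commonly proved for bandit algorithms against adaptive adversaries; see [17, Section 1.4].

### 1.5. Discussion

Our statements concern the limit of the empirical play. We do not claim convergence of the individual moves, and we do not determine the best average cost a learner can guarantee when the play need not converge. Regret is measured against the moves actually made, so it differs from the hypothetical regret of [17].

Some nondegeneracy is necessary, since nothing can be imposed on an opponent whose costs are constant. The learner of Theorem 1 needs information about the opponent's costs, but a fixed accuracy suffices (Remark 9). We do not know whether the logarithm in Theorem 2 can be removed, nor the exact analogue of Theorem 4(ii) in larger games.

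## 2. Imposing a Nash equilibrium

### 2.1. Notation

The learner has $m\ge2$ decisions and the opponent has $n\ge2$. Their cost matrices are $A,B\in[0,1]^{m\times n}$, respectively. We put time in subscripts and decisions in superscripts, and write $v_{1:T}=\sum_{t=1}^Tv_t$. Unit vectors are denoted by $e_i$. The inner product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|$ are Euclidean, also for matrices.

If $x_t,y_t$ are the mixed decisions in round $t$, we set $z_t=x_ty_t^\top$. The regrets relative to fixed decisions are

$$\Delta^{L,i}_T=\sum_{t=1}^T(x_t-e_i)^\top Ay_t,\qquad \Delta^{O,j}_T=\sum_{t=1}^Tx_t^\top B(y_t-e_j),$$

and the *regrets* are $\Delta^L_T=\max_i\Delta^{L,i}_T$ and $\Delta^O_T=\max_j\Delta^{O,j}_T$. The learner's *swap regret* is

$$\max_f\sum_{i,j}z^{ij}_{1:T}\big(A^{ij}-A^{f(i)j}\big),$$

where $f$ ranges over all maps of its decision set into itself. It is at least $\Delta^L_T$. The opponent's swap regret is defined likewise.

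Each of these quantities is a maximum of linear functions of $z_{1:T}$ with coefficients in $[-1,1]$. Hence it is $\sqrt{mn}$-Lipschitz in $z_{1:T}$, grows by at most 1 per round, and is subadditive over consecutive time intervals.

We use two standard facts.

**(F1)** *Gradient descent* ([22]; [15, Theorem 3.1]). Let $\mathcal W$ be compact and convex with diameter $D$, and let $g_1,g_2,\dots$ be any vectors of norm at most $G$. Start from any $W_1\in\mathcal W$, and let $W_{t+1}$ be the projection of $W_t-\frac{D}{G\sqrt t}g_t$ onto $\mathcal W$. Then for all $T$ and all $W\in\mathcal W$,

$$\sum_{t=1}^T\langle W_t-W,g_t\rangle\le\tfrac32DG\sqrt T.$$

**(F2)** For $m$ decisions and costs in $[0,1]$, exponential weighting with a decreasing learning rate, called *Hedge* below, has regret at most $2\sqrt{T\log m}$ for all $T$ [8, Theorem 2.3]. For fixed $m$, there is also an algorithm with swap regret $O(\sqrt T)$ for all $T$ ([6], with the doubling trick).

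### 2.2. The game

The protocol is as follows.

```
For t = 1, 2, 3, ...
    Learner and Opponent simultaneously choose mixed decisions x_t and y_t
    Both are revealed
    Learner pays x_tᵀ A y_t and Opponent pays x_tᵀ B y_t
```

The game is *nondegenerate* if no mixed decision of either player has more pure best replies than the size of its support. Almost all games are nondegenerate, and such games have finitely many equilibria [18].

**Definition 5.** A *bound* is a nondecreasing function $b\ge0$ with $b(T)=o(T)$. An algorithm *has regret bound $b$* if its regret is at most $b(T)$ for all $T$ and all sequences of moves of the other player. Swap regret bounds are defined in the same way. A learner *imposes $\sigma$ on $b$* if $z_{1:T}/T\to\sigma$ against every opponent with regret bound $b$.

The learner's own bound must hold against all opponents, including those that violate $b$. The following device takes care of this. To *guard* a strategy at level $\theta$ means to follow it until one's regret first exceeds $\theta(T)$, and then to start Hedge afresh.

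**Lemma 6.** *Let $\theta$ be a bound. Any strategy guarded at level $\theta$ has regret bound $\theta(T)+1+2\sqrt{T\log m}$. Guarding the swap regret instead, with the second algorithm of (F2), gives swap regret bound $\theta(T)+O(\sqrt T)$.*

**Proof.** Up to and including the round of the switch, the regret is at most $\theta(T)+1$. Now apply subadditivity and (F2). □

### 2.3. The algorithm *FFC*

Fix an equilibrium $\sigma=x_*y_*^\top$ of a nondegenerate game, and let $I$ and $J$ be the supports of $x_*$ and $y_*$. For a matrix $W$, consider the linear system

$$\sum_{i\in I}x^i=1,\qquad\sum_{i\in I}x^iW^{ij}=v\quad(j\in J)\tag{2}$$

in the unknowns $(x^i)_{i\in I}$ and $v$. We set $x^i=0$ outside $I$.

**Lemma 7.** *There is $\rho>0$ such that the following holds whenever $\|W-B\|\le2\rho$. System (2) is square and nonsingular, its solution $x(W)$ is a mixed decision, and $y_*$ is a best reply to $x(W)$ for the costs $W$.*

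**Proof.** All decisions in $J$ are best replies to $x_*$, and all decisions in $I$ are best replies to $y_*$. Nondegeneracy gives $|J|\le|I|\le|J|$ and shows that there are no further best replies.

Suppose that (2) is singular for $W=B$. Then there is $\xi\ne0$, supported on $I$ and with sum zero, such that $\xi^\top Be_j$ is the same for all $j\in J$. Move from $x_*$ in direction $\xi$ until a coordinate in $I$ vanishes or a new best reply appears. The point reached has more best replies than the size of its support, a contradiction.

So (2) is nonsingular at $B$, its solution $x_*$ is positive on $I$, and the decisions outside $J$ are strictly worse replies. All three properties persist near $B$. □

Let $\mathcal W$ be the closed ball of radius $2\rho$ around $B$. Our algorithm, *follow the fictitious costs* (*FFC*), maintains a matrix $W_t\in\mathcal W$ and plays so that $y_*$ would be a best reply if $W_t$ were the opponent's costs.

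```
Algorithm FFC
Set W_1 := B
For t = 1, 2, 3, ...
    Play x_t := x(W_t) and observe y_t
    Set g_t := x_t (y_t − y_*)ᵀ
    Set W_{t+1} := projection of W_t − (4ρ/√(2t)) g_t onto 𝒲
```

If the opponent overuses a decision, its fictitious cost falls. The learner compensates by making that decision more expensive in the true game.

### 2.4. Analysis

The joint counts decompose as

$$z_{1:T}=x_{1:T}\,y_*^\top+g_{1:T}.\tag{3}$$

Thus $g_{1:T}$ records both the opponent's deviation from $y_*$ and its correlation with the learner. The next lemma shows that the opponent pays for both with regret.

**Lemma 8.** *For every sequence $y_1,y_2,\dots$ and every $T$,*

$$\rho\,\|g_{1:T}\|\le\langle B,g_{1:T}\rangle+9\rho\sqrt T,\qquad\text{and}\qquad\langle B,g_{1:T}\rangle=\sum_{j\in J}y_*^j\Delta^{O,j}_T.$$

**Proof.** The identity follows from the definitions. By Lemma 7,

$$\langle W_t,g_t\rangle=x_t^\top W_t(y_t-y_*)\ge0.$$

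We apply (F1) with $D=4\rho$ and $G=\sqrt2$, and obtain $\langle W,g_{1:T}\rangle\ge-9\rho\sqrt T$ for every $W\in\mathcal W$. If $g_{1:T}\neq0$, choose $W=B-\rho\,g_{1:T}/\|g_{1:T}\|$. Otherwise the inequality is trivial. □

The algorithm makes no attempt to control its own frequencies $x_{1:T}$. The opponent's regret controls these as well.

**Proof of Theorem 1.** Put $E=\max_{j\in J}\Delta^{O,j}_T+9\rho\sqrt T$. Lemma 8 gives

$$\|g_{1:T}\|\le E/\rho\qquad\text{and}\qquad\langle B,g_{1:T}\rangle\ge-9\rho\sqrt T.$$

In particular, $E\ge0$. Let $\xi=x_{1:T}-Tx_*$, and let $q^j=\xi^\top B(y_*-e_j)$ for $j\in J$. Since $x_*^\top B(y_*-e_j)=0$ for these $j$, we have

$$q^j=\Delta^{O,j}_T-\langle B,g_{1:T}\rangle\le E.\tag{4}$$

Also $\sum_{j\in J}y_*^jq^j=0$, so (4) implies $|q^j|\le E/y_*^j$.

The vector $\xi$ is supported on $I$ and has sum zero. On the space of such vectors, the linear map $\xi\mapsto(q^j)_{j\in J}$ is injective, because an element of its kernel yields a solution of the homogeneous version of (2) for $W=B$. Hence $\|\xi\|\le C_1E$ for a constant $C_1$. By (3),

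$$\|z_{1:T}-T\sigma\|=\|\xi y_*^\top+g_{1:T}\|\le(C_1+1/\rho)E.$$

This proves (1).

The learner's swap regret vanishes at $T\sigma$, so it is at most $\sqrt{mn}\,\|z_{1:T}-T\sigma\|$. Guard the swap regret of *FFC* at level $\sqrt{mn}\,C\,(b(T)+\sqrt T)$. Lemma 6 gives the asserted bound against all opponents. Against an opponent with regret bound $b$, inequality (1) shows that the switch never happens and that $z_{1:T}/T\to\sigma$. □

Conversely, $\Delta^O_T\le\sqrt{mn}\,\|z_{1:T}-T\sigma\|$ always holds. Under *FFC*, the distance $\|z_{1:T}-T\sigma\|$ and the opponent's regret therefore agree up to constant factors and an additive $O(\sqrt T)$.

**Remark 9.** Suppose that the opponent's true costs are an unknown matrix $B'$ with $\|B'-B\|\le\rho$. Then $(x(B'),y_*)$ is an equilibrium of $(A,B')$, system (2) is nonsingular at $B'$, and $\mathcal W$ contains the ball of radius $\rho$ around $B'$. The analysis uses nothing else, and its constants are uniform in $B'$ by compactness. So the same algorithm imposes the exact equilibrium of the true game, although it does not know its own part $x(B')$ of it.

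We now let the decisions be sampled. The learner draws its decision from $x_t$. The opponent, which may be randomized, picks a decision without seeing this draw, and *FFC* receives the corresponding unit vector as $y_t$. A hat marks quantities computed from the decisions actually played.

**Corollary 10.** *There is a constant $C$ such that FFC satisfies the following.*

(i) *For $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$, for all $T$,*

$$\|\hat z_{1:T}-T\sigma\|\le C\Big(\max\{\hat\Delta^O_T,0\}+\sqrt{T\log(2T/\varepsilon)}\Big).$$

(ii) *If $\mathbf E\hat\Delta^{O,j}_T\le b(T)$ for each $j\in J$, then both $\|\mathbf E\hat z_{1:T}-T\sigma\|$ and the learner's expected swap regret are at most $C(b(T)+\sqrt T)$.*

**Proof.** Each entry of $\hat z_{1:T}-z_{1:T}$ is a martingale with differences in $[-1,1]$. By Azuma's inequality and a union bound, with probability at least $1-\varepsilon$, all entries are at most $\sqrt{2T\log(4mnT^2/\varepsilon)}$ in absolute value for all $T$. Assertion (i) follows from (1) and the Lipschitz property of the regret.

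For (ii), note that $\mathbf E\hat z_{1:T}=\mathbf Ez_{1:T}$, and put $E=b(T)+9\rho\sqrt T$. Taking expectations in Lemma 8 and in the identity in (4) gives $\mathbf E\|g_{1:T}\|\le E/\rho$ and $\mathbf Eq^j\le E$. As before, $\|\mathbf E\xi\|\le C_1E$, which proves the first claim.

The matrix $x_{1:T}y_*^\top$ has swap regret zero, since its nonzero rows lie in $I$. By (3), the learner's swap regret is thus at most $\sqrt{mn}\,(\|g_{1:T}\|+\|\hat z_{1:T}-z_{1:T}\|)$. Finally, $\mathbf E\|\hat z_{1:T}-z_{1:T}\|^2\le T$. □

## 3. An opponent that resists correlation

We now take the opponent's side. It observes cost vectors $c_t=B^\top x_t\in[0,1]^n$.

If the play converges to a distribution that is not a product, the opponent's mixed decision must vary within every late time window of linear length. We construct an opponent that earns negative regret whenever it is made to move, and uses this credit to become less sensitive. Keeping it in motion then requires its credit to grow faster than time allows.

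There are $d=n(n-1)\ge2$ ordered pairs $jk$ of distinct decisions. For each pair, the algorithm keeps a scaled *credit* $u^{jk}$, which measures how much it has saved by playing $j$ rather than $k$. Define

$$\varphi(u)=\begin{cases}\log(1+u)&u\ge0,\\ u&u<0,\end{cases}\qquad\Psi=\sum_{jk}\varphi(u^{jk}).$$

The derivative $\varphi'$ takes values in $(0,1]$ and is 1-Lipschitz. Since $\log\varphi'=-\max\{\varphi,0\}$, we also have

$$|\log\varphi'(u)-\log\varphi'(\tilde u)|\le|\varphi(u)-\varphi(\tilde u)|.\tag{5}$$

**The algorithm *Still*.** Time is divided into *blocks* $(S,2S]$, where $S=1,2,4,\dots$. Consecutive blocks form *stages*, and each block is cut into *segments*.

Each pair has a variable $\lambda^{jk}\in[-1,1]$, updated by gradient ascent. Precisely, we use (F1) with $D=2$, $G=1/\sqrt S$ and gradients $-\gamma_t^{jk}$, where $\gamma_t^{jk}$ is defined below. *Opening a segment* resets all $\lambda^{jk}$ to zero and restarts their step sizes.

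```
Algorithm Still
Play arbitrarily in round 1 and set S := 1
For δ = 1/2;  1/2, 1/3;  1/2, 1/3, 1/4;  ...              (one stage each)
    Set u := 0 and N := ⌈14 d²/δ²⌉
    Repeat                                                 (one block each)
        Open a segment
        For t = S+1, ..., 2S
            Set r^{jk} := (1 − δ λ^{jk}) φ′(u^{jk}) for all pairs
            Play the stationary distribution y_t of the Markov chain
                with transition rates r^{jk}, and observe c_t
            For all pairs
                Set v := y_t^j (c_t^k − c_t^j)/√S
                Set γ_t^{jk} := φ′(u^{jk}) v, and then u^{jk} := u^{jk} + v
                Update λ^{jk} with γ_t^{jk}
            If some φ(u^{jk}) differs by at least δ from its value at the
                opening of the segment, call the segment complete
                and open a new one
        Set S := 2S and u := u/√2
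    until the block had fewer than N complete segments
```

All rates are positive, so $y_t$ is well defined. Also $|\gamma^{jk}_t|\le1/\sqrt S$, as (F1) requires. At any time, $\sqrt S\,u^{jk}$ equals the sum of $y_t^j(c_t^k-c_t^j)$ over the past rounds of the current stage. In particular,

$$u^{jk}\le2\sqrt S.\tag{6}$$

**Lemma 11.** *Over any initial part of a block containing $N'$ complete segments, the change of $\Psi$ is at least $N'\delta^2/2-6d^2$. For a whole block, this remains true if the final rescaling of $u$ is included.*

**Proof.** Stationarity of $y_t$ gives $\sum_{jk}y_t^jr^{jk}(c_t^k-c_t^j)=0$. Writing $\lambda_t$ for the values used in round $t$, this reads

$$\sum_{jk}\gamma_t^{jk}=\delta\sum_{jk}\lambda_t^{jk}\gamma_t^{jk}.\tag{7}$$

Consider an initial part of a segment, of length $hS$. Let $\psi^{jk}$ be the change of $\varphi(u^{jk})$ over this part, and let $\Gamma^{jk}$ be the sum of the $\gamma^{jk}_t$ over it. Since $\varphi'$ is 1-Lipschitz and each step of $u^{jk}$ has size at most $1/\sqrt S$, we have $|\psi^{jk}-\Gamma^{jk}|\le h/2$. By (F1) with the comparators $\pm1$,

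$$\sum_t\lambda_t^{jk}\gamma_t^{jk}\ge|\Gamma^{jk}|-3\sqrt h.$$

Together with (7), this yields

$$\begin{aligned}\sum_{jk}\psi^{jk}&\ge\delta\sum_{jk}|\Gamma^{jk}|-3d\delta\sqrt h-\frac{dh}2\\&\ge\delta\sum_{jk}|\psi^{jk}|-3d\delta\sqrt h-dh\\&\ge\delta\sum_{jk}|\psi^{jk}|-\frac{\delta^2}2-5d^2h.\end{aligned}$$

The last step uses $3d\delta\sqrt h\le\delta^2/2+9d^2h/2$ and $d\le d^2/2$.

For a complete segment, some $|\psi^{jk}|$ is at least $\delta$, so $\Psi$ changes by at least $\delta^2/2-5d^2h$. There is at most one remaining incomplete part, and it contributes at least $-1/8-5d^2h$. The values of $h$ within a block sum to at most 1.

The rescaling lowers each $\varphi(u^{jk})$ by at most $\log\sqrt2$. Since $1/8+d\log\sqrt2\le d^2$, the assertion follows. □

**Lemma 12.** *For every cost sequence, each stage ends, and the swap regret of Still at time $T$ is at most*

$$1+4n\sqrt T\,\big(6d^2+d\log(1+2\sqrt T)\big).$$

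**Proof.** By Lemma 11, a block with at least $N$ complete segments raises $\Psi$ by at least $d^2$. On the other hand, for $S=2^\ell$, inequality (6) gives

$$\Psi\le d\log(1+2\sqrt S)\le d\log3+\ell d\log\sqrt2.$$

Since $d\log\sqrt2<d^2$, such blocks cannot follow each other forever. So the stage ends.

Each stage starts with $\Psi=0$, and all its blocks but the last raise $\Psi$. By Lemma 11, $\Psi\ge-6d^2$ at all times. If $u^{jk}<0$, then $u^{jk}=\varphi(u^{jk})$, and bounding the other terms of $\Psi$ by (6) shows

$$-u^{jk}\le6d^2+d\log(1+2\sqrt S).$$

Hence a stage contributes at most $\sqrt S\,(6d^2+d\log(1+2\sqrt T))$ to $\sum_{t=2}^Ty_t^j(c_t^j-c_t^k)$, where $(S,2S]$ is its last block begun by time $T$. These values of $S$ are distinct powers of two below $T$, so their square roots sum to at most $4\sqrt T$.

The swap regret is a sum of at most $n$ such pairwise regrets, plus at most 1 for the first round. □

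**Lemma 13.** *If $s$ is the first round of a segment and $t$ is any of its rounds, then $\|y_t-y_s\|_1\le12n\delta$.*

**Proof.** Before round $t$, no $\varphi(u^{jk})$ has moved by $\delta$ within the segment. By (5), each $\varphi'(u^{jk})$ has changed by a factor between $e^{-\delta}$ and $e^\delta$. The factor $1-\delta\lambda^{jk}$ starts at 1 and stays in $[e^{-2\delta},e^{\delta}]$, because $\delta\le1/2$. So each rate has changed by a factor between $e^{-3\delta}$ and $e^{3\delta}$.

By the Markov chain tree theorem [2], the stationary probability of $j$ is proportional to the sum, over spanning trees directed towards $j$, of the product of the $n-1$ rates on the tree. Therefore $y_t^j\ge e^{-6n\delta}y_s^j$ for all $j$. It follows that $\|y_t-y_s\|_1\le2(1-e^{-6n\delta})\le12n\delta$. □

**Proof of Theorem 2.** The regret bound is Lemma 12. Suppose that $z_{1:T}/T\to\sigma$, and fix $\delta\in\{1/2,1/3,\dots\}$. This also fixes $N$.

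Infinitely many stages use this $\delta$. The last block $(S,2S]$ of each has at most $N$ segments, so one of them, say $(s,s']$, has length at least $S/N\ge s'/(2N)$. Along these segments,

$$\frac{z_{1:s'}-z_{1:s}}{s'-s}=\sigma+\frac{o(s')}{s'-s}\longrightarrow\sigma.$$

By Lemma 13, the left side is within $\ell_1$-distance $12n\delta$ of $\bar x\,y_{s+1}^\top$, where $\bar x$ is the learner's average decision on the segment. So $\sigma$ is within $12n\delta$ of the set of product distributions. This set is closed and $\delta$ is arbitrarily small, hence $\sigma$ belongs to it. □

**Proof of Corollary 3.** By Theorem 1, every Nash equilibrium can be imposed on all opponents with regret bound $b$, by a learner with a sublinear swap regret bound.

Conversely, *Still* has swap regret bound $b$ if $C$ is large enough. A distribution that is imposed must therefore be a product $xy^\top$. Dividing the regrets of both players by $T$ and passing to the limit gives $(x-e_i)^\top Ay\le0$ and $x^\top B(y-e_j)\le0$ for all $i,j$. So $(x,y)$ is a Nash equilibrium. □

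**Remark 14.** Theorem 2 holds for every sequence $x_t$, in particular for the unit vectors of sampled decisions. If *Still* samples its own decisions too, the joint counts change by $o(T)$ almost surely, so the statement about limits remains valid.

The theorem also applies to games with more players, by taking $x_t$ to be the joint decision of all the others. If everybody uses *Still*, then in any limit each player is independent of the rest. Thus self-play of *Still* in a finite game can converge only to a Nash equilibrium. It need not converge.

## 4. Stubborn and slow players

We first observe that the advantage required in Theorem 1 is optimal up to a constant factor, when the bounds are compared at all times.

**Proposition 15.** *Consider a nondegenerate game with more than one Nash equilibrium. There is a constant $C$ such that, if $b(T)\ge C(a(T)+\sqrt T)$ for all $T$, no learner with regret bound $a$ imposes any distribution on $b$.*

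**Proof.** Apply Theorem 1, with the roles exchanged, to two different equilibria. This gives two opponents with regret bound $b$ that lead to different limits. □

This leaves open whether the advantage must last, or whether an early advantage is enough. Theorem 4 says that both cases occur.

**Proof of Theorem 4(i).** Let $(i_*,j_*)$ be the equilibrium, and let every unilateral deviation cost at least $\kappa\in(0,1]$. Define

$$K_0=\max\Big\{0,\ \sup_T\big(2b(T)/\kappa-\kappa T\big)\Big\},$$

which is finite because $b$ is sublinear. The learner plays $i_*$, guarded at the constant level $K_0$. By Lemma 6, it has the asserted bound with $K=K_0+1$.

Let the opponent have regret bound $b$, and put $w_T=\sum_{t\le T}(1-y_t^{j_*})$. As long as the learner plays $i_*$, we have $\kappa w_T\le\Delta^{O,j_*}_T\le b(T)$. For $i\ne i_*$, it follows that

$$\Delta^{L,i}_T\le w_T-\kappa(T-w_T)\le2b(T)/\kappa-\kappa T\le K_0.$$

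So the switch never happens, and $w_T=o(T)$. □

We now turn to chicken. From here on, $x_t,y_t\in[0,1]$ denote the probabilities of defecting. A symmetric $2\times2$ game is a *game of chicken* if, against a player who defects with probability $y$, defecting costs $\alpha(y-p)$ more than cooperating, for some $\alpha>0$ and $p\in(0,1)$. The game in [17] has $\alpha=0.7$ and $p=5/7$. There are two strict equilibria, in which exactly one player defects, and a mixed one, in which both defect with probability $p$.

Write $k=1$ for defecting and $k=0$ for cooperating. Then

$$\Delta^{L,k}_T=\alpha\sum_{t=1}^T(x_t-k)(y_t-p),\qquad\Delta^{O,k}_T=\alpha\sum_{t=1}^T(y_t-k)(x_t-p),$$

and subtracting gives

$$\Delta^{L,k}_T-\Delta^{O,k}_T=\alpha(p-k)(y_{1:T}-x_{1:T}).\tag{8}$$

Since costs lie in $[0,1]$, we have $\alpha|p-k|\le1$.

**Proof of Theorem 4(ii).** *Upper bound.* The learner uses a slow form of tit-for-tat:

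$$x_1=p,\qquad x_{t+1}=x_t+\frac{y_t-x_t}{\sqrt t}.$$

For any numbers $f_t\in[0,1]$, summation by parts gives

$$\Big|\sum_{t=1}^T\sqrt t\,(f_{t+1}-f_t)\Big|=\Big|\sqrt Tf_{T+1}-\sum_{t=1}^T\big(\sqrt t-\sqrt{t-1}\big)f_t\Big|\le\sqrt T.\tag{9}$$

With $f_t=x_t$, we get $|y_{1:T}-x_{1:T}|\le\sqrt T$. Hence $\Delta^L_T\le\Delta^O_T+\sqrt T$ by (8). We guard the strategy at level $b(T)+\sqrt T$. By Lemma 6, it then has regret bound $b(T)+5\sqrt T$, and it never switches against an opponent with regret bound $b$.

To identify the limit, take $f_t=(x_t-p)^2$. Then

$$\sqrt t\,(f_{t+1}-f_t)=2(x_t-p)(y_t-x_t)+\frac{(y_t-x_t)^2}{\sqrt t},$$

so (9) implies $\sum_{t\le T}(x_t-p)(y_t-x_t)\ge-\frac32\sqrt T$. Moreover,

$$\alpha\sum_{t=1}^T(x_t-p)(y_t-p)=p\,\Delta^{O,1}_T+(1-p)\,\Delta^{O,0}_T\le b(T).$$

Combining the two estimates,

$$\sum_{t=1}^T(x_t-p)^2\le\frac{b(T)}\alpha+\frac32\sqrt T=o(T).$$

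Thus the average of $|x_t-p|$ tends to zero. Together with $|y_{1:T}-x_{1:T}|\le\sqrt T$, this shows that the averages of $x_t$, $y_t$ and $x_ty_t$ tend to $p$, $p$ and $p^2$. The play converges to $\sigma$.

*Lower bound.* Let the learner have regret bound $a$, and choose $T_0$ such that $a(T)+5\sqrt T\le b(T)$ for all $T\ge T_0$. Put $H(T)=2\sqrt{T\log2}$.

The opponent plays Hedge for $T_0$ rounds. Afterwards it always defects if $y_{1:T_0}\ge x_{1:T_0}$, and always cooperates otherwise. We guard this strategy at level $\max\{a(T),H(T)\}$. Against any learner, its regret is at most $H(T)\le b(T)$ for $T\le T_0$. For $T>T_0$, Lemma 6 bounds it by $a(T)+1+2H(T)\le b(T)$. So this opponent has regret bound $b$.

We claim that it never switches against the given learner. Suppose first that it defects. Then $\Delta^{O,1}_T$ keeps its value from time $T_0$, which is at most $H(T_0)$. The difference $y_{1:T}-x_{1:T}$ stays nonnegative, so (8) gives

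$$\Delta^{O,0}_T\le\Delta^{L,0}_T\le a(T).$$

Suppose instead that it cooperates. Then $\Delta^{O,0}_T$ stays at most $H(T_0)$, the difference stays negative, and (8) gives $\Delta^{O,1}_T\le\Delta^{L,1}_T\le a(T)$.

In both cases the guard level is never exceeded. The opponent's frequency of defection tends to 1 or to 0, so the play does not converge to $\sigma$. □
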